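\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Law}{\mathcal L}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Jmat}{\mathbf J}
\newcommand{\Mmat}{\mathbf M}
\newcommand{\T}{\mathsf T}
\newcommand{\cJ}{\mathcal J}
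\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{A Lindeberg--Feller Theorem in Fisher Information for Log-Concave
Variables under Arbitrary Linear Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X\in\R^n$ have i.i.d.\ coordinates whose density is log-concave, has
finite Fisher information, and satisfies a mild regularity condition
(piecewise $C^2$ is enough). We determine when a fixed number of linear
statistics of $X$ is asymptotically Gaussian, with nonrandom covariance,
conditionally on an arbitrary family of other linear statistics. The averaged
conditional relative Fisher information tends to zero with one quantity, the
maximal leverage, uniformly in $n$ and in the conditioning. For non-Gaussian
coordinates, vanishing leverage is also necessary, even for weak convergence.
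Without conditioning this is Feller's condition, but in general small weights
are not sufficient. Under the same assumptions on the density, we give three
consequences. Every Walsh--Hadamard coefficient is asymptotically Gaussian
given any set of the others. An additive-noise channel with interference in an
arbitrary subspace has asymptotically the Gaussian capacity, uniformly in the
input covariance, when the leverage vanishes. In linear regression with a flat
prior, the Bernstein--von Mises theorem holds for the effect of a randomized
treatment in the presence of $r$ arbitrary covariates whenever $n-r\to\infty$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The central limit theorem holds in much stronger senses than weak convergence.
Normalized sums of i.i.d.\ variables with finite variance converge in relative
entropy \cite{barron} and in Fisher information \cite{jb,bcg} once the
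relevant functional is finite. Conditional versions allow each summand to come
with its own observed state. They were proved in entropy by Ma et al.\
\cite{ma} and Ye et al.\ \cite{yyyw}, and in Fisher information, for
log-concave conditional laws, by Ye and Yao \cite{yeyao}. In these theorems the
summands are still independent after conditioning.

We study side information that couples the summands. Let
$X=(X_1,\ldots,X_n)$ have i.i.d.\ coordinates with density $f$, and put
\begin{equation}
 S=AX\in\R^d,\qquad Y=BX\in\R^k,\qquad W=S-\E[S\mid Y].
 \label{eq:model}
\end{equation}
Here $d$ is fixed, $0\le k\le n-d$ is arbitrary, and the $d+k$ rows of $A$ and
$B$ are orthonormal. Any linearly independent rows can be brought to this form
by changing the conditional law of $S$ affinely. The question is when the law
of $W$ given $Y$ is close to one fixed Gaussian law.

Conditioning of this type motivated the conditional entropic theory: in
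Hadamard compression, each transform coefficient is decoded given the previous
ones \cite{ma}. It also describes the marginal posterior of $d$ regression
coefficients when there are $n-d-k$ nuisance parameters. The two extreme cases
are classical. For $k=0$ the problem is the central limit theorem for weighted
sums. For $k=n-d$ it is the Bernstein--von Mises theorem in a $d$-parameter
regression model \cite{ih}. Between the extremes, the conditional law of $X$
is a strongly dependent measure on a high-dimensional affine subspace.

Several results are known in this range. Holst \cite{holst} conditions on a
fixed number of sums. Ma et al.\ \cite[Theorem~6.2]{ma} treat Hadamard
coefficients along almost every polarization path, given the preceding
coefficients, for sources with a Gaussian component and a finite fourth moment.
Reeves \cite{reeves} treats Gaussian random projections. Bernstein--von Mises
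theorems for non-Gaussian errors, such as \cite{ghosal,panov}, require the
number of parameters to be much smaller than $n$. For proportional dimension,
Lei, Bickel, and El Karoui \cite{lbe} give sufficient conditions on a fixed
design for the asymptotic normality of M-estimates with a smooth, strongly
convex loss. Naddaf and Spencer \cite{ns} prove a Gaussian limit for the
subspace of discrete gradients on $\mathbb Z^m$ with a uniformly convex
potential, and Rossignol \cite{rossignol} proves low-influence limit theorems
for the effective resistance of random networks. To our knowledge, no criterion
covering all matrices $A$ and $B$ was available for any non-Gaussian $f$.

We give such a criterion. Write $\rho_f=f'/f$, let $\rho_{S\mid Y}$ be the
conditional score, and let $\Jmat(S\mid Y)$ be the conditional Fisher
information matrix. Put
\begin{equation}
 \Sigma=\E\Cov(S\mid Y),\qquad \Gamma=\E\Jmat(S\mid Y),\qquad
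 \cJ=\tr(\Sigma\Gamma)-d.
 \label{eq:deficit}
\end{equation}
Then $\cJ$ is the averaged conditional Fisher information of $W$ relative to
$N(0,\Sigma)$, the deficit studied in \cite{yeyao}. Define the \emph{maximal
leverage}
\begin{equation}
 \lambda=\max_{1\le i\le n}
 \bigl\|\E\bigl[\rho_f(X_i)\,\rho_{S\mid Y}\bigr]\bigr\|.
 \label{eq:leverage}
\end{equation}
It measures the largest covariance between the score of one coordinate and the
conditional score of $S$. Suppose that $f$ is log-concave and non-Gaussian, has
finite Fisher information, and is piecewise $C^2$. We prove that, along any
sequence of matrices,
\[
 \lambda\to0
 \quad\Longleftrightarrow\quad
 \cJ\to0
 \quad\Longleftrightarrow\quad
 d_{\mathrm{BL}}\bigl(\Law(W\mid Y),N(0,\Sigma)\bigr)\to0
 \ \text{ in probability},
\]
where $d_{\mathrm{BL}}$ is the bounded-Lipschitz metric. The Laplace, logistic
and Gumbel densities are covered, as are gamma and beta densities with shape
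parameters greater than $2$. No uniform convexity is needed, and nothing is
assumed about $B$.

In the two extreme cases, $\lambda\to0$ says that the entries of $A$ are small.
In general the condition depends on $f$, and Example~\ref{ex:bridge} shows that
this is unavoidable. It can nevertheless be verified by symmetry or by
randomization, without computing any conditional law.

The proof of sufficiency has two parts. First, the averaged conditional
covariance and Fisher matrices change little in operator norm when $f$ is
suitably regularized, uniformly over all dimensions and all subspaces. We
follow \cite{yeyao} in using the second-order Fisher production as an
integrable majorant along the heat flow. The new input is a sum rule for the
influences of the coordinates, obtained from the Brascamp--Lieb inequality and
a leave-one-out reduction in the spirit of \cite{elkaroui}. Second, for
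uniformly convex potentials we show that the Hessian of the conditional
log-density concentrates. This part uses the dynamical representation of
\cite{hs,ns}, and the logarithmic Sobolev inequality as in \cite{mo}. In place
of a lattice structure, it uses an energy identity for two copies of the
dynamics coupled by Talagrand's transport inequality.

Our result is qualitative, in that we obtain no explicit rate in $\lambda$. It
concerns scalar coordinates with finite Fisher information. It therefore does
not contain the vector-valued, state-dependent theorem of \cite{yeyao}, nor the
results of \cite{ma} for sources that are not log-concave.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the
results, Section~\ref{sec:proof} proves the criterion, and
Section~\ref{sec:appl} derives the consequences. The two main estimates are
proved in the appendices.

\section{Preliminaries and notation}
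\label{sec:prelim}

Vector norms are Euclidean unless indicated, $e_i$ is the $i$th coordinate
vector, and scalar functions act on vectors coordinatewise. Constants $c,C$ may
change from line to line. They never depend on $n$, $k$, or the subspaces and
matrices involved.

\subsection{Information functionals}

For a density $p=e^{-\psi}$ on $\R$, let $\sigma^2(p)$ be its variance. The
Fisher information is $I(p)=4\int((\sqrt p)')^2$ if $\sqrt p\in H^1(\R)$, and
$+\infty$ otherwise. For smooth positive $p$, the second-order Fisher
production is $K(p)=\int(\psi'')^2p$.

We call $f=e^{-\psi}$ \emph{admissible} if it is log-concave, $I(f)<\infty$,
and at least one of the following holds:
\begin{itemize}
\item[(A1)] $\psi$ is finite and strongly convex on some open interval;
\item[(A2)] $\psi$ is Lipschitz on $\R$.
\end{itemize}
The last requirement is automatic if $f$ is $C^2$ outside a finite set. Indeed,
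if (A1) then fails, $\psi$ is piecewise affine with finitely many pieces. Since
$I(f)<\infty$ excludes a jump of $f$, the support is $\R$ and (A2) holds.

We call $p=e^{-\psi}$ \emph{regular} if $\psi\in C^\infty(\R)$, $\psi''>0$, and
all derivatives of $\psi$ of order at least two are bounded. We call it
\emph{elliptic} if in addition $\inf\psi''>0$.

\subsection{Conditioning on a linear image}

Let $X$ have i.i.d.\ coordinates with a log-concave density $p=e^{-\psi}$ such
that $I(p)<\infty$. For a subspace $F\subset\R^n$, let $X^F$ be the orthogonal
projection of $X$ onto $F^\perp$. We write $\E^F$, $\Var^F$ and $\Cov^F$ for
moments conditional on $X^F$. The function
\[
 \ell(x)=-\log\int_F p^{\otimes n}(x+z)\,dz
\]
is convex and constant along $F$, and $\nabla\ell(X)=\E^F\psi'(X)$. Define the
$n\times n$ matrices
\[
 \Mmat_F(p)=\E\Cov^F(X),\qquad
 \Jmat_F(p)=\E\bigl[\nabla\ell(X)\nabla\ell(X)^\T\bigr]
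 =I(p)I_n-\E\Cov^F(\psi'(X)).
\]
The matrix $\Jmat_F(p)$ vanishes on $F$. On $F^\perp$ it is the Fisher matrix
of $X^F$, so by the Cram\'er--Rao inequality its eigenvalues there lie in
$[\sigma^{-2}(p),I(p)]$.

In the model \eqref{eq:model}, take $F=\ker A\cap\ker B$. Then
$\rho_{S\mid Y}=-A\nabla\ell(X)$, and
\begin{equation}
 \Sigma=A\Mmat_{\ker B}(f)A^\T,\qquad
 \Gamma=A\Jmat_F(f)A^\T,\qquad
 \lambda=\max_i\|A\Jmat_F(f)e_i\|.
 \label{eq:matrices}
\end{equation}
Integration by parts gives $\E[\rho_{S\mid Y}W^\T]=-I_d$. Hence
\[
 I(f)^{-1}I_d\preceq\Gamma^{-1}\preceq\Sigma\preceq\sigma^2(f)I_d,
 \qquad
 \cJ=\E\|\Sigma^{1/2}(\rho_{S\mid Y}+\Sigma^{-1}W)\|^2 .
\]
The Gaussian logarithmic Sobolev inequality \cite{gross} yields
\begin{equation}
 0\le\E D\bigl(\Law(W\mid Y)\,\|\,N(0,\Sigma)\bigr)
 =\tfrac12\log\det(2\pi e\Sigma)-\E h(S\mid Y)\le\tfrac12\cJ.
 \label{eq:lsi}
\end{equation}

If $p$ is regular, then $p^{\otimes n}(x)\le C_ne^{-c\|x\|}$ and
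$\ell(x)\le C_n(1+\|x\|^2)$. Thus $\E^F$ maps functions of polynomial growth to
functions of polynomial growth. For fixed $n$, this justifies the
differentiations and integrations by parts below. In particular,
$\Jmat_F(p)=\E\nabla^2\ell(X)$, and for smooth $H$ with derivatives of
polynomial growth,
\begin{equation}
 \partial_i\,\E^FH=\E^F\partial_iH-\Cov^F(H,\psi'(X_i)).
 \label{eq:diff}
\end{equation}

\subsection{Log-concave densities}

Marginals and conditional laws of a log-concave density are log-concave. A
log-concave density $\pi$ on $\R$ with mean $m$ and variance $\nu^2$ satisfies
\begin{equation}
 \pi(x)\le C\nu^{-1}e^{-|x-m|/(C\nu)},
 \label{eq:envelope}
\end{equation}
and $\nu^2\le1/\tau$ if $\pi(x)e^{\tau x^2/2}$ is log-concave; see \cite{sw}.
We also use three further facts.

First, for regular $p$, the Brascamp--Lieb inequality \cite{bl} on the cosets
of $F$ gives
\begin{equation}
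 \Var^F\Phi(X)\le\sum_{i=1}^n\E^F\frac{(\partial_i\Phi(X))^2}{\psi''(X_i)} .
 \label{eq:bl}
\end{equation}
Here we used $P(PDP)^{-1}P\preceq D^{-1}$, where $D\succ0$, $P$ is the
orthogonal projection onto $F$, and $PDP$ is inverted on $F$.

Second, a log-concave probability measure $\mu$ on $\R^d$ satisfies
\cite{bobkov}
\begin{equation}
 \int|\varphi-\mu(\varphi)|\,d\mu
 \le C\sqrt{\tr\Cov(\mu)}\int\|\nabla\varphi\|\,d\mu .
 \label{eq:cheeger}
\end{equation}

Third, if log-concave densities on $\R^d$ converge weakly to a nondegenerate
Gaussian, then they converge pointwise \cite{cs}. By convexity, their
logarithms and the gradients of their logarithms converge locally uniformly.

For a positive density $\pi$ on $\R$, put
\[
 \cT_\pi b(x)=\frac1{\pi(x)}\int_x^\infty\bigl(b-\pi(b)\bigr)\pi,
 \qquad\text{so that}\qquad
 \Cov_\pi(g,b)=\int g'\,(\cT_\pi b)\,\pi .
\]
If $b$ is nondecreasing, then $\cT_\pi b\ge0$.

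\subsection{Gaussian smoothing}

For $s>0$ and $\tau\ge0$, let $f_s=e^{-\psi_s}$ be the convolution of $f$ with
the $N(0,s)$ density. Let $f_{s,\tau}$ be the density proportional to
$f_s(x)e^{-\tau x^2/2}$.

\begin{lemma}
\label{lem:smooth}
If $f$ is admissible, then $f_s$ is regular and $f_{s,\tau}$ is elliptic for
$\tau>0$. Under (A1), there are $c>0$ and an interval on which $\psi_s''\ge c$
and $c\le f_s\le1/c$ for all $s\le1$. Under (A2), $\psi_s''\le Cs^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\pi_x(u)\propto f(u)e^{-(x-u)^2/2s}$. Its variance is at most $s$. We have
$\psi_s''=s^{-1}-s^{-2}\Var(\pi_x)$, and the higher derivatives of $\psi_s$ are
multiples of cumulants of $\pi_x$. All are bounded by \eqref{eq:envelope}. Also
$\psi_s'(x)=\pi_x(\psi')$, so
\[
 \psi_s''(x)=\frac1s\Cov_{\pi_x}(\psi'(u),u)
 =\frac1{2s}\iint(\psi'(u)-\psi'(u'))(u-u')\,\pi_x(du)\,\pi_x(du')>0 .
\]
Under (A2), Cauchy--Schwarz bounds this by $Cs^{-1/2}$. Under (A1), take a
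compact interval $J$ inside the interval of strong convexity, and $x$ in its
middle half. Then $c\le f_s(x)\le\sup f$, and
$\pi_x(u)\ge cs^{-1/2}e^{-(x-u)^2/2s}$ on $J$. Restricting the double integral
to $J^2$ gives $\psi_s''(x)\ge c$.
\end{proof}

\section{Main results}
\label{sec:main}

\subsection{The leverage criterion}

\begin{theorem}[Lindeberg--Feller theorem under linear conditioning]
\label{thm:main}
Let $f$ be admissible and let $d\ge1$. There is a nondecreasing function
$\omega$, depending only on $f$ and $d$, with $\omega(t)\to0$ as
$t\downarrow0$, such that
\begin{equation}
 0\le\cJ\le\omega(\lambda)
 \label{eq:main}
\end{equation}
for all $n,k,A,B$ in \eqref{eq:model}. If $f$ is not Gaussian, then for any
sequence of such models the following are equivalent:
\begin{itemize}
\item[(i)] $\lambda\to0$;
\item[(ii)] $\cJ\to0$, that is, $\|\Gamma-\Sigma^{-1}\|_\op\to0$;
\item[(iii)] $d_{\mathrm{BL}}(\Law(W\mid Y),N(0,\Sigma))\to0$ in probability.
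\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:proof}. By \eqref{eq:lsi} and Pinsker's
inequality, (ii) also gives convergence in conditional relative entropy and in
mean total variation.

\begin{remark}[The extreme cases]
\label{rem:extreme}
If $k=0$, then $\Jmat_F=A^\T\Gamma A$ and $\lambda=\max_i\|\Gamma Ae_i\|$. Thus
(i) is Feller's condition. If $k=n-d$, then $\Jmat_F=I(f)I_n$ and
$\lambda=I(f)\max_i\|Ae_i\|$. Thus (i) is Huber's leverage condition
\cite{huber}, and it implies $\Sigma\to I(f)^{-1}I_d$.
\end{remark}

\begin{example}[Small weights are not sufficient]
\label{ex:bridge}
Let $f$ be admissible, centered and non-Gaussian, so that $I(f)^{-1}<\sigma^2(f)$.
Split $n=2m+1$ coordinates into two blocks of size $m$ and one coordinate
$X_0$. Let $R_1,R_2$ be the block sums divided by $\sqrt m$, and let $Y'$
consist of the differences within the second block. Take $S=(R_1-R_2)/\sqrt2$,
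and let $Y$ consist of $Y'$ and $R_1+R_2+X_0$. The weights of $S$ are at most
$m^{-1/2}$ and are orthogonal to those of $Y$.

By Remark~\ref{rem:extreme}, the law of $(R_1,R_2-\E[R_2\mid Y'])$ given $Y'$
converges in mean total variation to that of independent Gaussians $(G_1,G_2)$
with variances $\sigma^2(f)$ and $I(f)^{-1}$. So, up to translation and
scaling, the law of $S$ given $Y$ approaches that of $G_1-G_2$ given
$G_1+G_2+X_0$. Since the variances differ, $G_1-G_2=c(G_1+G_2)+G_3$ with
$c\ne0$ and $G_3$ independent of $(G_1+G_2,X_0)$. The density of $G_1+G_2$
given $G_1+G_2+X_0=y$ is proportional to a Gaussian density times
$f(y-\cdot)$, and is never Gaussian. By Cram\'er's theorem \cite{cramer},
(iii) fails.
\end{example}

The following step in the proof does not involve leverage and may be useful
elsewhere.

\begin{theorem}[Uniform elliptic approximation]
\label{thm:approx}
Let $f$ be admissible and $\varepsilon>0$. There is an elliptic density $p$
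such that, for every $n$ and every subspace $F\subset\R^n$,
\[
 \|\Mmat_F(f)-\Mmat_F(p)\|_\op+\|\Jmat_F(f)-\Jmat_F(p)\|_\op\le\varepsilon .
\]
\end{theorem}

\subsection{Consequences}

In the next three statements $f$ is admissible. They are proved in
Section~\ref{sec:appl}.

\begin{corollary}[Symmetry]
\label{cor:sym}
Suppose that a group of coordinate permutations preserves the row spaces of $A$
and of $B$, and that all its orbits have at least $m$ elements. Then
$\cJ\le\omega(I(f)\sqrt{d/m})$. In particular, if $n$ is a power of two, $S$ is
any normalized Walsh--Hadamard coefficient of $X$, and $Y$ is any set of the
other coefficients, then $\cJ\le\omega(I(f)/\sqrt n)$.
\end{corollary}

\begin{corollary}[Capacity with subspace interference]
\label{cor:cap}
For $Q\succeq0$, let $\mathsf C(Q)$ be the supremum of $I(U;U+S\mid Y)$ over
inputs $U\in\R^d$ independent of $X$ with $\Cov(U)\preceq Q$. Then
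\[
 0\le\mathsf C(Q)-\tfrac12\log\det(I_d+\Sigma^{-1}Q)\le\tfrac12\omega(\lambda).
\]
\end{corollary}

For the last statement, consider observations $O=\theta t+L\nu+X$. The matrix
$L\in\R^{n\times r}$ has rank $r$ and column space $F$. The vector $t\in\R^n$
has a nonzero projection $\tilde t$ onto $F^\perp$. Give
$(\theta,\nu)\in\R\times\R^r$ the Lebesgue prior. Let $\hat\theta$ be the
posterior mean of $\theta$, that is, the Pitman estimator, and let $v_n$ be its
mean squared error.

\begin{corollary}[Bernstein--von Mises theorem with arbitrary covariates]
\label{cor:bvm}
Suppose that $\|\Jmat_F(f)t\|_\infty/\|\tilde t\|\to0$. Then the posterior law
of $(\theta-\hat\theta)/\sqrt{v_n}$ converges to $N(0,1)$ in mean total
variation, the sampling law of $(\hat\theta-\theta)/\sqrt{v_n}$ converges to
$N(0,1)$ in total variation, and $v_n\,t^\T\Jmat_F(f)t\to1$. For non-Gaussian
$f$, the condition is necessary for the first conclusion. If $t$ consists of
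independent fair signs, the condition holds in probability for every
deterministic sequence $L$ with $n-r\to\infty$.
\end{corollary}

\section{Proof of the criterion}
\label{sec:proof}

\subsection{Dimension-free covariance estimates}

Let $X$ have i.i.d.\ coordinates with a regular density $p=e^{-\psi}$. Let $a$
be a unit vector, and let $h$ be either the identity function or $\psi'$. Put
\[
 H=\sum_{i=1}^na_ih(X_i),\qquad
 \cE(b)=\sum_{i=1}^n\E\bigl[\Cov^F(H,b(X_i))^2\bigr].
\]

\begin{lemma}
\label{lem:cov}
The following bounds hold for all $n$, $F$, $a$ and both choices of $h$.
\begin{itemize}
\item[(a)] $\cE(\psi')\le\|\psi''\|_\infty\Var H$.
\item[(b)] Suppose that $\psi''\ge c$ and $c\le p\le1/c$ on an interval of
length $c$, and that $\E X_1^4+I(p)\le1/c$. Then $\cE(\psi')\le C(1+K(p))$,
where $C$ depends only on $c$.
\item[(c)] Suppose that $p=f_{s,\tau}$ with $f$ admissible and $0<\tau\le1$,
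and that $|b(x)|\le C_1(1+x^2)$ and $|b'(x)|\le C_1(1+|x|^3)$. Then
$\cE(b)\le C\tau^{-3/2}$, where $C$ depends only on $f$, $s$ and $C_1$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cov}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

Fix a unit vector $a$. Write $H^\circ=H-\E^FH$ and
$w_i=\Cov^F(H,\psi'(X_i))$. By \eqref{eq:diff},
\begin{equation}
 \partial_iH^\circ=a_ih'(X_i)-a_i\E^Fh'(X_i)+w_i .
 \label{eq:gradH}
\end{equation}
When we differentiate $\E(H^\circ)^2$ along a path of densities, the derivative
of $\E^FH$ contributes nothing. It is a function of $X^F$ and hence orthogonal
to $H^\circ$.

\emph{Step 1: the heat flow.} Take $p=f_s$ with $0<s\le1$, so that
$\partial_sp=p''/2$. For $h(x)=x$, both $\nabla H^\circ=w$ and $\Delta H^\circ$
are functions of $X^F$. Therefore
\[
 \frac d{ds}\,a^\T\Mmat_F(f_s)a=\tfrac12\E\Delta\bigl((H^\circ)^2\bigr)
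 =\E\|w\|^2=\cE(\psi').
\]
The density of $X^F$ also follows the heat flow. Hence $\varphi=a^\T\nabla\ell$
satisfies $\partial_s\varphi=\frac12\Delta\varphi-\nabla\ell\cdot\nabla\varphi$,
and integration by parts gives
$\frac d{ds}\E\varphi^2=-\E\|\nabla\varphi\|^2$. For $h=\psi'$ we have
$\varphi=\E^FH$ and $\partial_i\varphi=a_i\E^F\psi''(X_i)-w_i$. Thus
\[
 \Bigl|\frac d{ds}\,a^\T\Jmat_F(f_s)a\Bigr|\le2K(f_s)+2\cE(\psi').
\]

Under (A1), Lemmas~\ref{lem:smooth} and \ref{lem:cov}(b) bound both derivatives
by $C(1+K(f_s))$. This is integrable at $s=0$, because
$\frac d{ds}I(f_s)=-K(f_s)$ and $I(f_s)\le I(f)$. Under (A2), we have
$K(f_s)\le\|\psi_s''\|_\infty I(f)$, and Lemma~\ref{lem:cov}(a) bounds both
derivatives by $Cs^{-1/2}$.

For fixed $n$ and $F$, both matrices are continuous at $s=0$. For $\Jmat_F$,
Fisher information decreases under convolution and is weakly lower
semicontinuous. For $\Mmat_F$, the minimum mean squared error of a bounded
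target is continuous in total variation, and truncating $H$ costs uniformly
little. Integrating in $s$ shows that $\Mmat_F(f_s)\to\Mmat_F(f)$ and
$\Jmat_F(f_s)\to\Jmat_F(f)$ in operator norm, uniformly in $n$ and $F$. Fix $s$
such that the total error is at most $\varepsilon/2$.

\emph{Step 2: the Gaussian factor.} Take $p=f_{s,\tau}$ with $0<\tau\le1$, so
that $\psi'(x)=\psi_s'(x)+\tau x$. Constants may now depend on $f$ and $s$, but
not on $\tau$. There are $c_0,x_0>0$ such that
\begin{equation}
 \psi'\ge2c_0\ \text{ on }[x_0,\infty),\qquad
 \psi'\le-2c_0\ \text{ on }(-\infty,-x_0],\qquad
 |\psi'(x)|\le C(1+|x|).
 \label{eq:slopes}
\end{equation}
In particular, each moment of $p$ is bounded uniformly in $\tau$.

Put $b=\cT_p(x^2/2)$. Then $\partial_\tau p=(bp)'$. By \eqref{eq:slopes},
$p(y)/p(x)\le Ce^{-2c_0(y-x)}$ for $y\ge x\ge0$, and symmetrically on the
negative axis. Hence $|b|\le C(1+x^2)$. The identity
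$b'=\psi'b-(x^2-\E X_1^2)/2$ then gives $|b'|\le C(1+|x|^3)$.

Integrating by parts and using \eqref{eq:gradH},
\begin{align*}
 \frac d{d\tau}\E(H^\circ)^2
 &=2\E[H^\circ\partial_\tau H]-2\sum_i\E[b(X_i)H^\circ\partial_iH^\circ]\\
 &=2\E\Bigl[H^\circ\sum_ia_i(\partial_\tau h-bh')(X_i)\Bigr]
 -2\sum_i\E\Bigl[\Cov^F(H,b(X_i))\bigl(w_i-a_i\E^Fh'(X_i)\bigr)\Bigr].
\end{align*}
Here $\partial_\tau h$ is $0$ or $x$, and $|h'|\le C$. The first term is
bounded, because $H^\circ$ is centered and the sum has bounded variance. By
Cauchy--Schwarz and Lemma~\ref{lem:cov}(a),(c), the second term is at most
\[
 C\cE(b)^{1/2}\bigl(\cE(\psi')^{1/2}+1\bigr)\le C\tau^{-3/4}
\]
in absolute value.

The two choices of $h$ give $\E(H^\circ)^2=a^\T\Mmat_Fa$ and
$\E(H^\circ)^2=I(p)-a^\T\Jmat_Fa$. These quantities, and $I(f_{s,\tau})$, are
continuous at $\tau=0$ by dominated convergence. Since $\tau^{-3/4}$ is
integrable, $p=f_{s,\tau}$ has the required property for small $\tau$. \qed

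\subsection{Concentration of the Hessian}

\begin{proposition}
\label{prop:hess}
Let $X$ have i.i.d.\ coordinates with an elliptic density $p$, and let
$\varepsilon>0$. There is $\delta>0$, depending only on $p$ and $\varepsilon$,
such that for all $n$, $F$, and vectors $u,v$ of norm at most $2$,
\[
 \|\Jmat_F(p)v\|_\infty\le\delta
 \quad\Longrightarrow\quad
 \Var\bigl(u^\T\nabla^2\ell(X)v\bigr)\le\varepsilon^2 .
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:hess}.
\end{proof}

The next lemma converts this into a bound on the deficit. Its constant does not
depend on the ellipticity of $p$, which is essential below.

\begin{lemma}
\label{lem:deficit}
Consider the model \eqref{eq:model} with a regular density $p$, and put
$\Theta=\|A\nabla^2\ell(X)A^\T-\Gamma\|_\HS$. Then $\cJ\le C(\E\Theta)^{1/6}$,
where $C$ depends only on $d$ and on upper bounds for $\sigma^2(p)$ and $I(p)$.
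\end{lemma}

\begin{proof}
Let $R=\rho_{S\mid Y}+\Gamma W$. Then $\E[R\mid Y]=0$ and
$\E\langle R,W\rangle=\cJ$. The Jacobian of $R$ in the variable $S$ is
$\Gamma-A\nabla^2\ell A^\T$. By \eqref{eq:cheeger},
\[
 \E[\|R\|\mid Y]\le C\sqrt{\tr\Cov(S\mid Y)}\;\E[\Theta\mid Y].
\]
Jensen's inequality and Cauchy--Schwarz give
$(\E\|R\|^{1/2})^2\le C\E\Theta$. Moreover $\E\|R\|^2\le C$, and
$\E\|W\|^4\le C$ by \eqref{eq:envelope} applied to the coordinates of $S$. By
H\"older's inequality,
\[
 \cJ\le\|W\|_{L^4}\|R\|_{L^{4/3}}
 \le\|W\|_{L^4}\|R\|_{L^{1/2}}^{1/6}\|R\|_{L^2}^{5/6}
 \le C(\E\Theta)^{1/6}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Sufficiency.} Let $\varepsilon>0$ be small. Choose $p$ by
Theorem~\ref{thm:approx}, and then $\delta$ by Proposition~\ref{prop:hess}. The
case $n=1$ of Theorem~\ref{thm:approx} shows that $\sigma^2(p)$ and $I(p)$ are
within $\varepsilon$ of $\sigma^2(f)$ and $I(f)$. In this part, $C$ depends
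only on $f$ and $d$.

Suppose that $\lambda\le\delta$. Let $a_1,\ldots,a_d\in F^\perp$ be the rows of
$A$, where $F=\ker A\cap\ker B$. Define $v_j\in F^\perp$ by
\[
 \Jmat_F(p)v_j=\Jmat_F(f)a_j .
\]
Then $\|\Jmat_F(p)v_j\|_\infty\le\delta$ and
$\|v_j-a_j\|\le\sigma^2(p)\varepsilon\le1$.

Now let $X$ and $\ell$ refer to $p$. Proposition~\ref{prop:hess} gives
$\Var(a_l^\T\nabla^2\ell\,v_j)\le\varepsilon^2$. Since $\nabla^2\ell\succeq0$
and $\E\nabla^2\ell\preceq I(p)I_n$, Cauchy--Schwarz gives
\[
 \E|a_l^\T\nabla^2\ell\,(v_j-a_j)|\le I(p)\|v_j-a_j\|\le C\varepsilon .
\]
Hence $\E\Theta\le C\varepsilon$, and by Lemma~\ref{lem:deficit} the deficit
under $p$ is at most $C\varepsilon^{1/6}$. By \eqref{eq:matrices} and
Theorem~\ref{thm:approx}, the deficits under $f$ and $p$ differ by at most
$C\varepsilon$.

Thus $\omega(t)=\sup\{\cJ:\lambda\le t\}$ tends to zero with $t$. This proves
\eqref{eq:main} and (i)$\Rightarrow$(ii). The implication
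(ii)$\Rightarrow$(iii) follows from \eqref{eq:lsi} and Pinsker's inequality.

\medskip\noindent
\emph{Necessity.} Assume (iii), with $f$ non-Gaussian. It suffices to show that
$\lambda\to0$ along a further subsequence of any given subsequence, so we pass
to subsequences freely. Assume that $\Sigma\to\Sigma_*\succ0$. In each model,
let $i$ attain the maximum in \eqref{eq:leverage}. We regard $W$ and
$\rho_{S\mid Y}$ as functions of $X$.

By (iii) and the local convergence of log-concave densities, for each fixed
$u\in\R^d$,
\begin{align}
 \ell(X+A^\T u)-\ell(X)
 &=u^\T\Sigma_*^{-1}W+\tfrac12u^\T\Sigma_*^{-1}u+o_P(1),
 \label{eq:lan}\\
 \rho_{S\mid Y}&=-\Sigma_*^{-1}W+o_P(1).
 \label{eq:scorelin}
\end{align}

We first show that $W$ is asymptotically affine in $X_i$. Let $X[x]$ be $X$
with its $i$th coordinate replaced by $x$. By Fubini's theorem, along a
subsequence, \eqref{eq:lan} holds with $X[x]$ in place of $X$ for all
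$u\in\mathbb Z^d$ and almost every $x$ with $f(x)>0$. Fix three distinct such
points, and let $\Delta_2$ denote the second divided difference in $x$ at these
points. Convexity of $\ell$ gives
\[
 0\le\Delta_2\,\ell(X[\cdot]+A^\T u)
 =\Delta_2\,\ell(X[\cdot])+u^\T\Sigma_*^{-1}\Delta_2W(X[\cdot])+o_P(1).
\]
The first term on the right is bounded in $L^1$. Indeed,
$\E|\partial_i\ell(X)|\le\sqrt{I(f)}$, and $f$ is bounded below between the
three points. Taking $u=\pm me_j$ with $m$ arbitrarily large shows that
$\Delta_2W(X[\cdot])\to0$ in probability.

Let $\alpha+\beta x$ interpolate $W(X[x])$ at two fixed such points. The pair
$(\alpha,\beta)$ does not involve $X_i$, and integration over the third point
gives
\begin{equation}
 W=\alpha+\beta X_i+o_P(1).
 \label{eq:affine}
\end{equation}
Let $X'$ be $X$ with $X_i$ replaced by an independent copy $X_i'$. Then
\begin{equation}
 W(X)-W(X')=\beta(X_i-X_i')+o_P(1),
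 \label{eq:resample}
\end{equation}
so $\beta$ and $\alpha$ are tight.

Next we show that $\beta\to0$. For fixed $t>0$, the quotient
$(W(X+te_i)-W(X))/t$ is a function of $Y$. By \eqref{eq:affine}, it equals
$\beta+o_P(1)$ on the event $\{f(X_i+t)>0\}$, whose probability tends to one as
$t\downarrow0$. By (iii), $W$ is asymptotically independent of every function
of $Y$, and hence of $\beta$. So any limit $(\alpha_*,\beta_*,X_*)$ in law of
$(\alpha,\beta,X_i)$ has two properties:
\begin{itemize}
\item $X_*$ has density $f$ and is independent of $(\alpha_*,\beta_*)$;
\item $\alpha_*+\beta_*X_*$ has law $N(0,\Sigma_*)$ and is independent of
$\beta_*$.
\end{itemize}
Condition on $\beta_*$. By Cram\'er's theorem, independent summands of a
Gaussian variable are Gaussian \cite{cramer}. Since $X_*$ is not Gaussian,
$\beta_*=0$ almost surely.

By \eqref{eq:scorelin} and \eqref{eq:resample},
$\rho_{S\mid Y}(X)-\rho_{S\mid Y}(X')\to0$ in probability, and this difference
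is bounded in $L^2$. The variable $\rho_f(X_i)$ is centered, is independent of
$X'$, and has a fixed square-integrable law. Therefore
\[
 \lambda=\bigl\|\E\bigl[\rho_f(X_i)
 \bigl(\rho_{S\mid Y}(X)-\rho_{S\mid Y}(X')\bigr)\bigr]\bigr\|
 \longrightarrow0 .
\]
This proves (iii)$\Rightarrow$(i). \qed

\section{Information-theoretic and statistical consequences}
\label{sec:appl}

\subsection{Orthogonal transforms}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
The permutations preserve $F$ and the law of $X$. They therefore commute with
$\Jmat_F$, and they also commute with the projection $A^\T A$. Hence
$\|A\Jmat_Fe_i\|^2=(\Jmat_FA^\T A\Jmat_F)_{ii}$ is constant on orbits. Its sum
over $i$ is $\|A\Jmat_F\|_\HS^2\le dI(f)^2$, so $\lambda^2\le dI(f)^2/m$.

The rows of the Walsh--Hadamard matrix are the characters of
$\mathbb Z_2^{\log_2n}$. The translations of this group act transitively on the
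coordinates and preserve each character up to sign.
\end{proof}

The same argument applies to the real and imaginary parts of a discrete Fourier
coefficient, given the coefficients at any set of other frequencies.

Now list the Walsh--Hadamard coefficients in any order, and let $\Sigma_j$ be
the minimum mean squared error of the $j$th given its predecessors. The chain
rule and \eqref{eq:lsi} give
\[
 0\le\frac1n\sum_{j=1}^n\frac12\log(2\pi e\Sigma_j)-h(f)
 \le\frac12\,\omega\Bigl(\frac{I(f)}{\sqrt n}\Bigr).
\]
Thus successive prediction turns the source into innovations that are all
nearly Gaussian. The geometric mean of their variances tends to the entropy
power of $f$.

\subsection{Channels with subspace interference}

Suppose that a receiver observes $A^\T U+X+z$, where $z\in F$ is arbitrary
unknown interference. Removing the component in $F$ leaves $(U+S,Y)$. The
vector $Y$ carries no signal, but it is informative about the noise $S$ when
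$f$ is not Gaussian. Corollary~\ref{cor:cap} says that, for small leverage,
subtracting $\E[S\mid Y]$ and coding for Gaussian noise is nearly optimal at
every power level.

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
We adapt the bound of Ihara \cite{ihara}. By the maximum-entropy property of
the Gaussian,
\[
 I(U;U+S\mid Y)=\E h(U+W\mid Y)-\E h(S\mid Y)
 \le\tfrac12\log\det\bigl(2\pi e(Q+\Sigma)\bigr)-\E h(S\mid Y).
\]
Now \eqref{eq:lsi} and \eqref{eq:main} give the upper bound. For the lower
bound, take $U\sim N(0,Q)$. Since $U$ is independent of $Y$,
\[
 I(U;U+W\mid Y)\ge I(U;U+W)\ge\tfrac12\log\det(I_d+\Sigma^{-1}Q).
\]
The last step holds because Gaussian noise is worst for a Gaussian input at a
given covariance \cite{dc}.
\end{proof}

\subsection{Regression with arbitrary covariates}

\begin{proof}[Proof of Corollary~\ref{cor:bvm}]
Take $A=\tilde t^{\,\T}/\|\tilde t\|$, and let the rows of $B$ be an
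orthonormal basis of $(F+\R t)^\perp$. Then $BO=Y$. Under the posterior, the
residual $O-\theta t-L\nu$ has the law of $X$ given $BX=Y$. Hence the posterior
law of $\|\tilde t\|(\hat\theta-\theta)$ is $\Law(W\mid Y)$. Under the true
parameter, $\|\tilde t\|(\hat\theta-\theta)=W$. Also
\[
 v_n=\frac{\Sigma}{\|\tilde t\|^2},\qquad
 v_n\,t^\T\Jmat_Ft=1+\cJ,\qquad
 \lambda=\frac{\|\Jmat_Ft\|_\infty}{\|\tilde t\|}.
\]
The three conclusions and the necessity follow from Theorem~\ref{thm:main} and
\eqref{eq:lsi}.

Let $t$ consist of independent fair signs. The matrix $\Jmat_F$ does not depend
on $t$, has rank $n-r$, and has norm at most $I(f)$. Therefore
\[
 \E\|\Jmat_Ft\|_4^4\le3\sum_i\bigl((\Jmat_F^2)_{ii}\bigr)^2\le3I(f)^4(n-r).
\]
Moreover, $\|\tilde t\|^2$ has mean $n-r$ and variance at most $2(n-r)$. Thus
$\lambda=O_P((n-r)^{-1/4})$.
\end{proof}

\appendices

\section{Proof of the covariance estimates}
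\label{app:cov}

We prove Lemma~\ref{lem:cov}. For any unit vector $u$, \eqref{eq:bl} gives
$\Var^F(\sum_iu_i\psi'(X_i))\le\|\psi''\|_\infty$. Cauchy--Schwarz and
optimization over $u$ yield
$\sum_i\Cov^F(H,\psi'(X_i))^2\le\|\psi''\|_\infty\Var^FH$. This proves (a).

From now on we assume the hypothesis of (b). It also holds in the setting of
(c), with a constant independent of $\tau$.

\subsection{Reduction to one coordinate}

Put $H_i=H-a_ih(X_i)$. By Cauchy--Schwarz,
\begin{equation}
 \cE(b)\le2\sum_i\E\bigl[\Cov^F(H_i,b(X_i))^2\bigr]
 +2\|h\|_{L^4(p)}^2\|b\|_{L^4(p)}^2 .
 \label{eq:split}
\end{equation}
If $F\perp e_i$, then $X_i$ is a function of $X^F$. If $e_i\in F$, then $X_i$
is independent of $(X^F,H_i)$. In both cases the $i$th term vanishes, and we
discard the index $i$.

For each remaining index, choose $u\ne0$ with $e_i+u\in F$ that is orthogonal
to both $e_i$ and $F\cap e_i^\perp$. Put
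\[
 Y_i=X^{F+\R e_i},\qquad Z_i=\langle X,u\rangle/\|u\|^2 .
\]
The pair $(Y_i,Z_i)$ does not involve $X_i$. The pair $(Y_i,Z_i-X_i)$ is a
linear function of $X$ with kernel $F$, so it generates the same
$\sigma$-field as $X^F$.

Given $Y_i$, the variable $Z_i$ has a smooth, positive, log-concave density
$q=e^{-Q}$. Define $g(Z_i)=\E[H_i\mid Y_i,Z_i]$. Then $g\in L^2(q)$ and
\[
 \Cov^F(H_i,b(X_i))=\Cov^F(g(Z_i),b(X_i)).
\]
Given $Y_i$ and $Z_i-X_i=y$, the density of $X_i$ is
\begin{equation}
 \pi(x)\propto p(x)\,q(y+x).
 \label{eq:post}
\end{equation}

Let $\|\cdot\|_q$ be the norm of $L^2(q)$, and put
$\partial^*\chi=-(q\chi)'/q$. For $\chi\in C_c^\infty(\R)$, integration by
parts and $Q''\ge0$ give
\begin{equation}
 \|\chi'\|_q^2\le\|\partial^*\chi\|_q^2
 \le\|\chi\|_q\,\|(\partial^*\chi)'\|_q .
 \label{eq:bochner}
\end{equation}
Define the \emph{influence} of coordinate $i$, a function of $Y_i$, by
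\[
 N_i=\sup_{\chi\in C_c^\infty(\R)}
 \Bigl\{2\int g\,(\partial^*\chi)\,q
 -\|\chi\|_q^2-\|(\partial^*\chi)'\|_q^2\Bigr\}.
\]
The supremum may be restricted to a fixed countable family, so $N_i$ is
measurable.

\subsection{A sum rule for the influences}

\begin{lemma}
\label{lem:sum}
$\sum_i\E N_i\le C\Var H$, where $C$ depends only on $c$.
\end{lemma}

\begin{proof}
Fix a smooth function $\eta$ with $\int\eta=1$, supported in the middle half of
the interval in Lemma~\ref{lem:cov}(b). On its support, $1/p$ and $1/\psi''$
are bounded. So is $\psi'$, because $\psi$ is convex and bounded on the whole
interval.

For each $i$, let $\chi_i\in C_c^\infty(\R)$ depend measurably on $Y_i$ and
take finitely many values. Put
\[
 \mathsf n_i=\E\bigl[\|\chi_i\|_q^2+\|(\partial^*\chi_i)'\|_q^2\bigr],
 \qquad
 \Phi_i=\frac{(\partial^*\chi_i)(Z_i)\,\eta(X_i)-\chi_i(Z_i)\,\eta'(X_i)}
 {p(X_i)} .
\]
We regard $\Phi_i$ as a function of $(X^F,X_i)$ by writing $Z_i=y+X_i$. Then
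\[
 p(x)q(y+x)\,\Phi_i=-\frac d{dx}\bigl[(q\chi_i)(y+x)\,\eta(x)\bigr],
\]
so $\E^F\Phi_i=0$ by \eqref{eq:post}. Integrating out $X_i$ at fixed
$(Y_i,Z_i)$ instead gives
\[
 \E[H_i\Phi_i]=\E[g(Z_i)(\partial^*\chi_i)(Z_i)].
\]

Let $\Phi_i'$ be the derivative in $X_i$ at fixed $X^F$. It is a combination of
$\chi_i$, $\chi_i'$, $\partial^*\chi_i$ and $(\partial^*\chi_i)'$ at $Z_i$. The
coefficients are bounded functions of $X_i$ that vanish off the support of
$\eta$. By \eqref{eq:bochner},
\[
 \E\Phi_i^2+\E\bigl[(\Phi_i')^2/\psi''(X_i)\bigr]\le C\mathsf n_i .
\]
Apply \eqref{eq:bl} to $\sum_i\Phi_i$, with the argument $X^F$ frozen. This
gives $\E(\sum_i\Phi_i)^2\le C\sum_i\mathsf n_i$. Hence
\[
 \sum_i\E[H_i\Phi_i]
 =\Cov\Bigl(H,\sum_i\Phi_i\Bigr)-\sum_ia_i\Cov(h(X_i),\Phi_i)
 \le C\Bigl(\Var H\,\sum_i\mathsf n_i\Bigr)^{1/2}.
\]
Therefore $\sum_i(2\E[H_i\Phi_i]-\mathsf n_i)\le C\Var H$. Taking the supremum
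over the $\chi_i$ and using monotone convergence completes the proof.
\end{proof}

In particular $N_i<\infty$ almost surely. Fix $Y_i$. The number $N_i$ is the
squared norm of the functional
$(\chi,(\partial^*\chi)')\mapsto\int g\,(\partial^*\chi)\,q$ on a subspace of
$L^2(q)\oplus L^2(q)$. By the Riesz representation theorem, there are
$\phi_0,\phi\in L^2(q)$ with $\|\phi_0\|_q^2+\|\phi\|_q^2=N_i$ and
\[
 \int g\,(\partial^*\chi)\,q
 =\int\phi_0\,\chi\,q+\int\phi\,(\partial^*\chi)'\,q .
\]
A primitive $g_1$ of $\phi_0$ lies in $L^2(q)$, by the Poincar\'e inequality
for the log-concave density $q$. As $\chi$ varies, $\partial^*\chi$ ranges over
all functions in $C_c^\infty(\R)$ with $q$-mean zero. After adjusting the
constant in $g_1$, we obtain
\begin{equation}
 g=g_1+\partial^*\phi,\qquad \|g_1'\|_q^2+\|\phi\|_q^2=N_i .
 \label{eq:decomp}
\end{equation}
Both $q\phi$ and $(q\phi)'$ are integrable, so $q\phi$ is bounded and vanishes
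at infinity.

In the rest of this appendix, expectations are conditional on $Y_i$.

\subsection{Proof of part (b)}

By \eqref{eq:post}, $\cT_\pi[\psi'+Q'(y+\cdot)]=1$. Both summands are
nondecreasing, so $0\le\cT_\pi\psi'\le1$. It follows that
\[
 \E\bigl[\Cov^F(g_1(Z_i),\psi'(X_i))^2\bigr]\le\|g_1'\|_q^2 .
\]

For the other part of \eqref{eq:decomp}, let $r$ be the density of $Z_i-X_i$,
which is smooth, positive and log-concave. Put
$m(y)=\E[(\partial^*\phi)(Z_i)\mid Z_i-X_i=y]$. Differentiating in $y$ gives
$m'=\Cov^F((\partial^*\phi)(Z_i),\psi'(X_i))$. On the other hand,
\[
 (mr)(y)=\int q(z)\phi(z)\,p'(z-y)\,dz,
 \qquad\text{so}\qquad
 -\frac{(mr)'}r=\E^F\Bigl[\phi(Z_i)\,\frac{p''(X_i)}{p(X_i)}\Bigr].
\]
Apply the first inequality in \eqref{eq:bochner} with $r$ in place of $q$. It
extends to $m\in L^2(r)$ by cutting off and using Fatou's lemma. By Jensen's
inequality and independence,
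\[
 \int(m')^2r\le\int\frac{((mr)')^2}{r}\le\|\phi\|_q^2\int\frac{(p'')^2}p .
\]

The identity $\int(\psi')^4p=3\int(\psi')^2\psi''p$ gives
$\int(\psi')^4p\le9K(p)$. It also gives
\[
 \int\frac{(p'')^2}p=K(p)+\frac13\int(\psi')^4p\le4K(p).
\]
Thus $\E[\Cov^F(g(Z_i),\psi'(X_i))^2]\le8(1+K(p))N_i$, and the last term in
\eqref{eq:split} is at most $C(1+K(p))$. Lemma~\ref{lem:sum} now proves (b).

\subsection{Proof of part (c)}

We use \eqref{eq:slopes}. By \eqref{eq:split} and Lemma~\ref{lem:sum}, it is
enough to prove
\begin{equation}
 \E\bigl[\Cov^F(g(Z_i),b(X_i))^2\bigr]\le C\tau^{-3/2}N_i .
 \label{eq:goalc}
\end{equation}

Let $J=\{z:|Q'(z)|\le c_0\}$, a nonempty interval. Write $g_1=g_2+g_3$, where
$g_2'=g_1'\mathbf 1_J$ and $g_3=0$ on $J$. If $J$ has a right endpoint $z_0$,
then for $z>z_0$,
\[
 c_0\int_{z_0}^zg_3^2\,q\le\int_{z_0}^zg_3^2\,Q'q\le2\int_{z_0}^zg_3g_3'\,q .
\]
The left side of $J$ is treated in the same way. Hence
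$\|g_3\|_q\le(2/c_0)\|g_1'\|_q$.

\emph{The term $g_2$.} We have
$\Cov^F(g_2(Z_i),b(X_i))=\E^F[g_2'(Z_i)\,\cT_\pi b(X_i)]$. So we only need to
bound $\cT_\pi b(x)$ at points with $y+x\in J$.

At such a point, $Q'(y+x')\ge-c_0$ for $x'\ge x$ and $Q'(y+x')\le c_0$ for
$x'\le x$. By \eqref{eq:slopes}, $\pi$ decays at exponential rate at least
$c_0$ outside $[-|x|-x_0,|x|+x_0]$. Hence $|\pi(b)|\le C(1+x^2)$. If $x\ge0$,
then also $\pi(x')/\pi(x)\le Ce^{-c_0(x'-x)}$ for all $x'\ge x$. If $x<0$, the
symmetric bound holds for $x'\le x$, and we write $\cT_\pi b$ as an integral
over $(-\infty,x]$. In both cases $|\cT_\pi b(x)|\le C(1+x^2)$. By
independence,
\[
 \E\bigl[\Cov^F(g_2(Z_i),b(X_i))^2\bigr]
 \le C\,\E\bigl[g_2'(Z_i)^2(1+X_i^2)^2\bigr]\le CN_i .
\]

\emph{The terms $g_3$ and $\partial^*\phi$.} Put $b^\circ=b-\pi(b)$.
Integration by parts against $\pi$ gives
\begin{equation}
 \Cov^F\bigl((g_3+\partial^*\phi)(Z_i),b(X_i)\bigr)
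 =\E^F[\phi(Z_i)b'(X_i)]
 +\E^F\bigl[\bigl(g_3(Z_i)-\phi(Z_i)\psi'(X_i)\bigr)b^\circ(X_i)\bigr].
 \label{eq:rest}
\end{equation}
The first term has second moment at most $C\|\phi\|_q^2$.

For the second term, we use Cauchy--Schwarz with the weight
$\varpi(x)=(1+x^2)^3$. Let $\mu$ and $\nu^2\le1/\tau$ be the mean and variance
of $\pi$. Then $|\pi(b)|\le C(1+\mu^2+\nu^2)$, so
\[
 b^\circ(x)^2\le C\bigl(1+x^4+(x-\mu)^4+\nu^4\bigr).
\]
By \eqref{eq:envelope}, $((x-\mu)^4+\nu^4)\pi(x)\le C\nu^3$ for all $x$. Since
$(1+x^4)/\varpi$ is bounded and $1/\varpi$ is integrable,
\[
 \int\frac{(b^\circ)^2}{\varpi}\,\pi\le C(1+\nu^3)\le C\tau^{-3/2}.
\]
The second term in \eqref{eq:rest} therefore has second moment at most
\[
 C\tau^{-3/2}\,
 \E\bigl[\bigl(g_3(Z_i)-\phi(Z_i)\psi'(X_i)\bigr)^2\varpi(X_i)\bigr]
 \le C\tau^{-3/2}N_i,
\]
again by independence. This proves \eqref{eq:goalc}. \qed

\section{Proof of the Hessian concentration}
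\label{app:hess}

We prove Proposition~\ref{prop:hess}. Let $\kappa=\inf\psi''>0$, and let $P$ be
the orthogonal projection onto $F$. Constants $C$ depend only on $p$. We assume
that $\|\Jmat_F(p)v\|_\infty\le\delta<1$.

\subsection{The linearized dynamics}

Let $G$ be a standard Gaussian vector and $\mathsf B$ an independent Brownian
motion in $\R^n$. Write $X=\varphi(G)$, where $\varphi$ is the increasing map
from $N(0,1)$ to $p$. It is smooth and $\kappa^{-1/2}$-Lipschitz
\cite{caffarelli}. Define
\begin{gather*}
 d\xi_t=-P\psi'(\xi_t)\,dt+\sqrt2\,P\,d\mathsf B_t,\qquad \xi_0=X,
 \qquad D_t=\operatorname{diag}\psi''(\xi_t),\\
 \dot U_t=-PD_tU_t,\qquad U_0=v,\qquad V_t=D_tU_t .
\end{gather*}
Given $X^F$, the process $\xi$ is a stationary Langevin diffusion on $X+F$. The
vector $U_t$ is the derivative of $\xi_t$ with respect to its starting point in
the direction $v$.

If $\dot z=P(-D_tz+r_t)$, then $(I_n-P)z$ is constant, and $PD_tP\succeq\kappa$
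on $F$. Duhamel's formula gives
\begin{equation}
 \|z_t\|\le e^{-\kappa t}\|Pz_0\|+C\|(I_n-P)z_0\|
 +\int_0^te^{-\kappa(t-s)}\|r_s\|\,ds .
 \label{eq:duhamel}
\end{equation}
The same bound holds for operator-valued $z$, in the operator norm or the
Hilbert--Schmidt norm. In particular,
\begin{equation}
 \|U_t\|+\|\dot U_t\|+\|V_t\|\le C .
 \label{eq:bounded}
\end{equation}

Let $\Xi=(G,\mathsf B)$, and let $\mathcal H$ be its Cameron--Martin space. The
noise is additive, so $\xi_t$, $U_t$ and $V_t$ are pathwise differentiable
along $\mathcal H$. We write $\nabla$ for this derivative, an operator from
$\mathcal H$ to $\R^n$. By \eqref{eq:duhamel} and Cauchy--Schwarz in time,
$\|\nabla\xi_t\|_\op\le C$. Hence, for two inputs with
$\Xi-\Xi'\in\mathcal H$,
\begin{equation}
 \|D_t-D_t'\|_\HS\le C\|\Xi-\Xi'\|_{\mathcal H}.
 \label{eq:Dlip}
\end{equation}

Put $\Omega_t=\operatorname{diag}(\psi'''(\xi_{t,i})U_{t,i})$. Then
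$\nabla U_t$ solves the linear equation with zero initial value and
$r_t=-\Omega_t\nabla\xi_t$. Also $\nabla V_t=D_t\nabla U_t+\Omega_t\nabla\xi_t$.
Since $\|\Omega_t\|_\HS\le C$ and $\|\Omega_t\|_\op\le C\|U_t\|_\infty$, we
obtain
\begin{equation}
 \|\nabla U_t\|_\HS\le C,\qquad
 \|\nabla V_t\|_\op\le C\|U_t\|_\infty
 +C\int_0^te^{-\kappa(t-s)}\|U_s\|_\infty\,ds .
 \label{eq:gradUV}
\end{equation}
The same calculation shows that $V_t$ is a Lipschitz function of the starting
point $\xi_0$, uniformly in $t$.

We claim that
\begin{equation}
 \|\E^FV_t-\nabla^2\ell(X)v\|\le Ce^{-\kappa t},
 \qquad\text{and hence}\qquad
 \|\E V_t-\Jmat_F(p)v\|\le Ce^{-\kappa t}.
 \label{eq:ident}
\end{equation}
Let $\theta_t(x)=\E[\psi'(\xi_t)\mid\xi_0=x]$. Two solutions on the same coset
with the same noise approach each other at rate $\kappa$, so
$\theta_t\to\nabla\ell$ pointwise. The derivatives
$\partial_v\theta_t(x)=\E[V_t\mid\xi_0=x]$ are uniformly bounded and uniformly
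Lipschitz. They therefore converge to $\nabla^2\ell(x)v$, and so
$\E^FV_t\to\nabla^2\ell(X)v$.

For the rate, restart the equation for $U$ from $v$ at time $s$. Since
$U_s-v\in F$, this changes $V_{s+t}$ by at most $Ce^{-\kappa t}$. By
stationarity, $\|\E^FV_{s+t}-\E^FV_t\|\le Ce^{-\kappa t}$. Letting
$s\to\infty$ proves \eqref{eq:ident}.

Fix an integer $T\ge2$, and restrict $\mathsf B$ to $[0,T]$. Write
$\langle\!\langle\zeta\rangle\!\rangle=T^{-1}\int_0^T\E\zeta_t\,dt$ for the
average over time and randomness. Apply the Gaussian Poincar\'e inequality to
$T^{-1}\int_0^Tu^\T V_t\,dt$. Conditional expectation reduces variance, so
\eqref{eq:gradUV} and \eqref{eq:ident} give
\begin{equation}
 \Var\bigl(u^\T\nabla^2\ell(X)v\bigr)
 \le C\bigl\langle\!\bigl\langle\|U\|_\infty^2\bigr\rangle\!\bigr\rangle
 +\frac C{T^2}.
 \label{eq:varU}
\end{equation}
It remains to show that no coordinate of $U$ is large.

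\subsection{Coordinates with small mean square}

Let $\beta_i=\sup_{t\le T}\E U_{t,i}^2$. By \eqref{eq:bounded},
\[
 \sum_i\beta_i\le\|v\|^2+2\int_0^T\E\bigl[\|U_t\|\,\|\dot U_t\|\bigr]\,dt\le CT .
\]
The left side equals $\int_0^\infty\#\{i:\beta_i>\alpha\}\,d\alpha$. Hence
there is $\alpha\in[\delta,\sqrt\delta\,]$ such that the deterministic set
$\cA=\{i:\beta_i>\alpha\}$ satisfies
\begin{equation}
 \alpha|\cA|\le\frac{CT}{\log(1/\delta)},
 \qquad
 \delta\sqrt{|\cA|}\le C\sqrt{T\delta}.
 \label{eq:pigeon}
\end{equation}

The Gaussian logarithmic Sobolev inequality \cite{gross} states that
\[
 \operatorname{Ent}(\zeta^2):=\E\Bigl[\zeta^2\log\frac{\zeta^2}{\E\zeta^2}\Bigr]
 \le2\,\E\|\nabla\zeta\|_{\mathcal H}^2 .
\]
By \eqref{eq:gradUV}, $\sum_j\operatorname{Ent}(U_{t,j}^2)\le C$. If
$\E\zeta^2\le\alpha$ and $R>1$, then
\[
 (\log R)\,\E\bigl[\zeta^2\mathbf 1_{\{\zeta^2>R\alpha\}}\bigr]
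 \le\operatorname{Ent}(\zeta^2)+\E\zeta^2 .
\]
Therefore, for $t\le T$,
\begin{equation}
 \E\sum_{j\notin\cA}U_{t,j}^2\,\mathbf 1_{\{U_{t,j}^2>R\alpha\}}
 \le\frac C{\log R}.
 \label{eq:small}
\end{equation}

\subsection{The remaining coordinates}

Write $U^\cA$ and $V^\cA$ for the restrictions to $\cA$. We construct a second
input that is close to $\Xi$ but nearly independent of these restrictions.

Divide $[0,T]$ into $T^2$ intervals of length $1/T$. On each interval, the time
averages of $U^\cA$ and $V^\cA$ lie in a ball of radius $C$ in $\R^\cA$. Round
each of them to a $(1/T)$-net of this ball with at most $(CT)^{|\cA|}$ points.
Let $\mathsf Z$ be the list of rounded vectors. Its Shannon entropy is at most
$C_T|\cA|$, where $C_T$ depends only on $p$ and $T$.

Talagrand's inequality \cite{talagrand}, in its Wiener space form \cite{fu},
states that any law $\mu$ can be coupled with $\Law(\Xi)$ at mean squared
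$\mathcal H$-distance at most $2D(\mu\|\Law(\Xi))$. Apply it to
$\mu=\Law(\Xi\mid\mathsf Z=z)$, whose relative entropy is
$-\log\mathbb P(\mathsf Z=z)$, and mix over $z$. We obtain $\Xi'$ with the same
law as $\Xi$, independent of $\mathsf Z$, and with
\begin{equation}
 \E\|\Xi-\Xi'\|_{\mathcal H}^2\le C_T|\cA| .
 \label{eq:coupling}
\end{equation}
Let $D',U',V'$ be the processes driven by $\Xi'$.

Since $U_t-U_t'\in F$, we have
$\frac12\frac d{dt}\|U-U'\|^2=-(U-U')\cdot(V-V')$. As $U_0=U_0'$, this gives
\begin{equation}
 \int_0^T(U_t-U_t')\cdot(V_t-V_t')\,dt\le0 .
 \label{eq:energy}
\end{equation}
We bound the summands from below, writing $D_j$ for the diagonal entries of
$D$. For $i\in\cA$ and $j\notin\cA$,
\begin{align*}
 (U_i-U_i')(V_i-V_i')&\ge\kappa U_i^2-U_iV_i'-U_i'V_i,\\
 (U_j-U_j')(V_j-V_j')&=D_j(U_j-U_j')^2+(U_j-U_j')(D_j-D_j')U_j'
 \ge-\frac{(D_j-D_j')^2(U_j')^2}{4\kappa}.
\end{align*}
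Thus \eqref{eq:energy} implies
\begin{equation}
 \kappa\bigl\langle\!\bigl\langle\|U^\cA\|^2\bigr\rangle\!\bigr\rangle
 \le\bigl\langle\!\bigl\langle U^\cA\cdot V'^\cA+U'^\cA\cdot V^\cA
 \bigr\rangle\!\bigr\rangle
 +\frac1{4\kappa}\Bigl\langle\!\Bigl\langle
 \sum_{j\notin\cA}(D_j-D_j')^2(U_j')^2\Bigr\rangle\!\Bigr\rangle .
 \label{eq:two}
\end{equation}

Consider the first term on the right. By \eqref{eq:bounded}, replacing $U$ or
$U'$ by its average over each short interval costs $O(1/T)$. In the product
$U'^\cA\cdot V^\cA$, this also replaces $V^\cA$ by its averages. Rounding the
unprimed averages costs another $O(1/T)$. The rounded vectors are functions of
$\mathsf Z$, so they are independent of the primed processes and the
expectations factor. Undoing the rounding inside these expectations, we find
that the first term is at most
\[
 \frac CT\int_0^T\|\E V_t^\cA\|\,dt+\frac CT
 \le C\delta\sqrt{|\cA|}+\frac CT .
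\]
The last inequality uses \eqref{eq:ident} and the hypothesis
$\|\Jmat_F(p)v\|_\infty\le\delta$.

In the second term, split according to whether $(U_j')^2\le R\alpha$. By
\eqref{eq:Dlip}, \eqref{eq:coupling} and \eqref{eq:small}, it is at most
$C_TR\alpha|\cA|+C/\log R$.

Finally,
\[
 \|U_t\|_\infty^2\le\|U_t^\cA\|^2+R\alpha
 +\sum_{j\notin\cA}U_{t,j}^2\,\mathbf 1_{\{U_{t,j}^2>R\alpha\}} .
\]
Combining this with \eqref{eq:varU}, \eqref{eq:pigeon}, \eqref{eq:small} and
\eqref{eq:two}, and enlarging $C_T$, we obtain
\[
 \Var\bigl(u^\T\nabla^2\ell(X)v\bigr)
 \le C\Bigl(\frac1T+\frac1{\log R}+R\sqrt\delta+\sqrt{T\delta}\Bigr)
 +\frac{C_TR}{\log(1/\delta)} .
\]
Choose $T$ and $R$ large, and then $\delta$ small. None of these choices
depends on $n$, $F$, $u$ or $v$. \qed

\end{document}
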